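# Sequential Resource Trading with the Fewest Rejected Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many offers an agent needs to reach and certify a Pareto-optimal allocation of $n$ resource categories when its partner only accepts or rejects. The cone refinement method of Murthy, Karabag, and Topcu spends $\Theta(n^2\log(1/\theta))$ rejections to conclude that either the agents' gradients are within angle $\theta$ or the responding agent is near-optimal. We obtain a stronger conclusion, for all $\theta$ at once, from $2n-1$ rejections, and we determine the optimal accuracy for offers of a fixed magnitude up to a constant factor. We then find the exact number of rejections needed to certify $\epsilon$-weak Pareto optimality for small $\epsilon$ at every state. It is $n$ when both agents hold a resource that the offering agent values, and $\lfloor (n+1)^2/4\rfloor$ in the worst case. Finally, for smooth concave utilities, we complete the entire negotiation with $\widetilde O(n^2)$ offers, each strictly beneficial to the offering agent. This is optimal up to logarithmic factors, even among randomized algorithms.

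## I. Introduction

An agent that trades with an unfamiliar partner must learn the partner's preferences from the trades it proposes. These proposals are a restricted kind of query. Each must be feasible and must benefit the proposer, and an accepted proposal cannot be undone. Since a partner will consider only so many offers, it matters how many are needed to exhaust the gains from trade.

Murthy, Karabag, and Topcu [1] introduced Sequential Trading with Cone Refinement (ST-CR) for this problem. Their main theorem states that, after enough rejected offers of magnitude $d$, either the two gradients are closely aligned or the responding agent has little to gain. For concave utilities, this certifies $\epsilon$-weak Pareto optimality. The number of rejections is quadratic in $n$ and grows with the accuracy, and the best resulting $\epsilon$ scales as $\sqrt d$. The procedure also needs its orthogonal offers to be feasible, which can fail once an agent runs out of a resource. For the whole negotiation, [1] gives an asymptotic guarantee under strong concavity and an angular condition on the accepted trades.

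Certification does not require estimating the unknown gradient. The offering agent knows the cone of directions that it is able and willing to propose, and it only has to learn whether the responding agent gains anywhere in that cone. We show that the cost of this test is the number of vectors needed to approximate the cone from inside.

Our contributions are as follows. (i) Under the hypotheses of [1, Theorem 1], we obtain a stronger conclusion from $2n-1$ rejections. The certified $\epsilon$ becomes linear in $d$, and we prove a matching lower bound (Theorems 1 and 2). (ii) We determine the exact length of the shortest high-accuracy certificate at every state, including boundary states (Theorem 3). (iii) We give Sequential Trading with Cutting Planes (ST-CP), which needs neither strong concavity nor an angular condition, and whose total number of offers is optimal up to logarithmic factors (Theorems 4 and 5).

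### A. Related Works

**Automated Negotiation.** The closest work is [1], whose model we adopt. Negotiation along jointly improving directions appears in [2]. Gupta et al. [3] prove asymptotic convergence for a mediator that observes gradient directions. Choo et al. [4] use accept/reject queries to find unanimously acceptable lotteries, with acceptance standards that stay fixed as queries are made. Feldman [5] showed that a commonly held and valued good makes pairwise optimal allocations Pareto optimal. Theorem 3 identifies a role for such a good in query complexity.

**Comparison-Based Optimization.** Cone refinement originates in [6]. Tao et al. [7] test whether a gradient is close to a given direction with $\Theta(n)$ deterministic or $O(1)$ randomized comparisons. Zhang and Li [8] and Richtárik and Mahran [9] minimize smooth convex functions with $\widetilde O(n^2)$ comparisons using cutting planes. These algorithms may compare arbitrary points, so they are not trading strategies. The restriction has a cost: at a boundary state, finding a single acceptable trade can take $\Omega(n^2)$ offers, even with randomization and linear utilities.

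ST-CP builds on the center-of-gravity method [10], [11], the direction estimator of [8], and barycentric spanners [12]. Using a line search to control the inner product of a gradient with a chosen direction goes back to Nemirovski; see [9].

**Direct Search.** Positive spanning sets [13] underlie the classical gradient bound at an unsuccessful step of direct search [14]. Theorem 1 adapts that argument to a halfspace of permitted offers. Dodangeh et al. [15] bound the quality of such sets through sphere coverings, which is the closest precedent for Theorem 2. Constrained direct search commonly polls exact generators of tangent cones; see [14], [16]. Strictly beneficial offers cannot generate our cone exactly, so Theorem 3 concerns inner approximations, and its lower bound covers every choice of offers.

### B. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\operatorname{cone}V$ for the nonnegative combinations of $V$. The notation $\widetilde O$ hides polylogarithmic factors in all parameters.

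All utilities are continuously differentiable near the feasible region. On that region, $f$ is *$L$-Lipschitz* if $\|\nabla f\|\le L$, and *$\beta$-smooth* if $\nabla f$ is $\beta$-Lipschitz, where $L,\beta>0$. Smoothness implies
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \beta\|y-x\|^2/2. \tag{1}$$

We use three known results. In the first two, $K\subset\mathbb R^n$ is a convex body with centroid $c$.

- **Grünbaum's inequality** [17]. Every closed halfspace containing $c$ contains at least a $1/e$ fraction of the volume of $K$.
- **Minkowski–Radon inclusion** [18]. $-(K-c)\subseteq n(K-c)$.
- **Partial coloring** [19, Theorem 4]. Let $v_1,\dots,v_k\in\mathbb R^m$ and $\chi\ge0$ satisfy $ke^{-\chi^2/16}\le m/16$. Then some $y\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle y,v_j\rangle|\le\chi\|v_j\|$ for all $j$. The approximation parameter of [19] is removed here by compactness.

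## II. The Sequential Trading Problem

An offering agent $A$ and a responding agent $B$ hold bundles $S_A,S_B\in\mathbb R^n_{\ge0}$, where $n\ge2$, and have utilities $f^A,f^B$. The total $S=S_A+S_B$ has positive entries. We identify the state with $x=S_A$, a point of the box $X=\prod_i[0,S_i]$ of diameter $D$, and write
$$a(x)=f^A(x),\qquad b(x)=f^B(S-x).$$
At the current state, let $p=\nabla a(x)$ and $q=\nabla b(x)=-\nabla f^B(S_B)$.

A trade $T$ is *feasible* if $x+T\in X$, and $\delta$ denotes the largest magnitude of a feasible trade. Agent $B$ accepts $T$ exactly when $b(x+T)\ge b(x)$, and the state then becomes $x+T$. A state is *$\epsilon$-weakly Pareto optimal* if no feasible trade raises both utilities by more than $\epsilon$.

A nonzero feasible offer is *admissible* if $\langle p,T\rangle\ge0$, which is the condition that ST-CR enforces. It is *profitable* if $a(x+T)>a(x)$. For concave $a$, every nonzero feasible offer that does not harm $A$ is admissible. Our Pareto guarantees use only profitable offers, while our lower bounds allow all admissible offers.

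**Problem definition.** Agent $A$ knows both bundles, $f^A$, and the regularity constants, and it learns about $f^B$ only through responses. The *certification problem* asks for a shortest list of offers whose rejection implies that the current state is $\epsilon$-weakly Pareto optimal. A rejection leaves the state unchanged, so every deterministic strategy follows such a fixed list until its first acceptance. The *negotiation problem* asks to reach an $\epsilon$-weakly Pareto optimal state with the fewest offers in total.

## III. Certification and Sequential Trading with Cutting Planes

**Certification with Offers of Fixed Magnitude.** Suppose $p\ne0$, and let $\hat p=p/\|p\|$. Given a finite set $U$ of unit vectors orthogonal to $p$ and a tilt $\phi\in[0,\pi/2)$, agent $A$ offers
$$d\hat p\qquad\text{and}\qquad d(u\cos\phi+\hat p\sin\phi),\quad u\in U. \tag{2}$$
The *standard list* takes $U$ to be an orthonormal basis of $p^\perp$ together with its negatives, and has $2n-1$ offers. A positive tilt compensates for the curvature of $f^A$.

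ST-CP solves the negotiation problem in two stages, with parameters
$$M=\lfloor 6n\ln(2LD/\epsilon)\rfloor+1,\qquad J=\lceil\log_2(2+2\beta D^2/\epsilon)\rceil .$$

**Stage 1: Leaving the Boundary.** If the initial state is on the boundary of $X$, make the offers of Theorem 3 until one is accepted. An acceptance leads to an interior state. If none is accepted, stop.

**Stage 2: Localizing the Remaining Gains.** Set $K=X$ and perform $M$ rounds of Stages 2.1–2.3. The polytope $K$ retains the states that would substantially benefit both agents.

**Stage 2.1: Moving Toward the Centroid.** Let $x$ be the current state, $c$ the centroid of $K$, and $x_t=x+t(c-x)$. Let $t^*$ be the smallest maximizer of $a(x_t)$ on $[0,1]$. If $t^*>0$, offer the move to $x_{t^*}$.

If this offer is rejected, set $[l,r]=[0,t^*]$ and bisect $J$ times. Each time, offer the move to $x_{(l+r)/2}$. The midpoint replaces $l$ upon acceptance and replaces $r$ upon rejection. Let $z$ be the state at the end of this stage.

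**Stage 2.2: Choosing the Cut Direction.** If Stage 2.1 had no rejection, set $h=\nabla a(z)$, and stop if $h=0$.

Otherwise, choose $u_1,\dots,u_n\in K-c$ maximizing $|\det(u_1,\dots,u_n)|$. Estimate the numbers $\langle\nabla b(z),u_i\rangle$ up to a common scale using Lemma 3 of the Appendix, with $\sigma=\epsilon/(4n)$ and $\tau=1/(2n^3)$. Given the estimates $\hat\gamma_i$, define $h$ by $\langle h,u_i\rangle=\hat\gamma_i$.

**Stage 2.3: Updating the Polytope.** With $w=\max_{y\in K}\langle h,c-y\rangle$, set
$$K\leftarrow\{y\in K:\langle h,y-c\rangle\ge -w/(2n)\}. \tag{3}$$

The agents may never reach $c$, because one of them may prefer the current state. Stage 2.1 finds a reachable state at which that agent's gradient still gives a valid cut near $c$.

### A. Theoretical Guarantees

We first consider consecutive rejections and then the whole negotiation. All proofs are in the Appendix.

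**Theorem 1.** *Let $f^B$ be $\beta$-smooth, let $p\neq0$, and suppose that all trades of magnitude $d$ are feasible. If the $2n-1$ offers of the standard list with $\phi=0$ are rejected, then for every $\theta\in(0,\pi/2]$ at least one of the following holds:*

1. $\angle(\nabla f^A(S_A),\nabla f^B(S_B))<\theta$.
2. $\|\nabla f^B(S_B)\|\le \sqrt n\,\beta d/(2\sin\theta)$.

For comparison, let $s=(1-\frac1{2n})^{\frac12\lfloor (k-n)/(n-1)\rfloor}$. After $k\ge n$ rejections, [1, Theorem 1] concludes that either the angle is below $2\sin^{-1}s$, or the benefit of any trade $T$ to $B$ is at most $\Gamma\|T\|+\beta\|T\|^2/2$, where $\Gamma=\kappa\sqrt n\beta d$. The quadratic term is dropped under concavity. The equation defining $\kappa\ge\sqrt{n-1}$ in [1] gives
$$s\ge\frac{4n\kappa\sqrt{n-1}}{\kappa^2+n-1}\ge\frac{2n\sqrt{n-1}}{\kappa}.$$
Theorem 1 with $\theta=\sin^{-1}s$ therefore halves the angle and divides $\Gamma$ by at least $4n\sqrt{n-1}$. It does so for every $k$ with the same $2n-1$ offers.

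**Corollary 1.1 (Weak Pareto Optimality).** *Let both utilities be concave and $\beta$-smooth, suppose that all trades of magnitude $d$ are feasible, and put*
$$\epsilon=\sqrt{2n}\,\beta d\delta .$$
*If $\|p\|\le\sqrt2\beta d$, the state is $\epsilon$-weakly Pareto optimal. Otherwise, every offer of the standard list with $\sin\phi=\beta d/\|p\|$ is profitable, and the state is $\epsilon$-weakly Pareto optimal if all are rejected.*

The corresponding value in [1] is $\max\{\delta L\sin(2\sin^{-1}s),\Gamma\delta\}$. It is at least $\sqrt2n^2\beta d\delta$ for every $k$. Once the angle bound is at most $\pi/2$, it is also at least $n\delta\sqrt{2L\beta d}$, as the geometric mean of its two terms shows.

The next theorem shows that additional rejections improve on Corollary 1.1 only slowly.

**Theorem 2 (Optimal Accuracy at Fixed Magnitude).** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $2n\le k\le e^{c_1n}$ and*
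$$\epsilon_k=\beta d\delta\sqrt{n/\ln(k/n)}.$$

1. *Under the hypotheses of Corollary 1.1, there are at most $k$ profitable offers of magnitude $d$ whose rejection implies $c_2\epsilon_k$-weak Pareto optimality.*
2. *Suppose each agent holds $r\ge d$ units of every category. There is a linear $f^A$ such that, for any $k$ offers of magnitude at least $d$, some concave $\beta$-smooth $f^B$ rejects them all although the state is not $c_1\epsilon_k$-weakly Pareto optimal.*

We now let $A$ choose the magnitudes and allow any state. A category is *shared* if both agents hold a positive amount of it. A *numeraire* is a shared category $i$ with $p_i\ne0$. An unshared category can move in only one direction: $\bar e_i=e_i$ if $A$ holds none of it, and $\bar e_i=-e_i$ if $A$ holds all of it. Let $I_+$ and $I_-$ be the sets of unshared categories with $\langle p,\bar e_i\rangle>0$ and $\langle p,\bar e_i\rangle<0$, respectively. Define
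$$N=\begin{cases}n&\text{if there is a numeraire},\\ n+(|I_+|-1)\,|I_-|&\text{if there is no numeraire and }I_+\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
Since $|I_+|+|I_-|\le n$, we have $N\le\lfloor(n+1)^2/4\rfloor$. Equality holds when $|I_+|=\lceil n/2\rceil$ and $|I_-|=\lfloor n/2\rfloor$.

An *$\epsilon$-certificate* is a list of admissible offers such that the state is $\epsilon$-weakly Pareto optimal for every concave, $\beta$-smooth, $L$-Lipschitz $f^B$ that rejects the whole list.

**Theorem 3 (Exact Number of Rejections).** *Fix any state, any concave $f^A$, and any $\beta,L>0$.*

1. *For every $\epsilon>0$, there is an $\epsilon$-certificate with at most $N$ offers. Each offer is profitable and leads to an interior state.*
2. *There is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, every $\epsilon$-certificate has at least $N$ offers.*

Certification alone does not limit the number of accepted trades. The next theorem counts every offer.

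**Theorem 4 (Finite Negotiation).** *Let both utilities be concave and $L$-Lipschitz, let $f^B$ be $\beta$-smooth, and let $0<\epsilon\le LD$. From any initial state, ST-CP makes only profitable offers and ends at an $\epsilon$-weakly Pareto optimal state. Its total number of offers is*
$$O\!\left(n\log\frac{2LD}{\epsilon}\left[n\log n+\log\Big(2+\frac{\beta D^2}{\epsilon}\Big)\right]\right).$$

**Theorem 5 (Lower Bound for Negotiation).** *Let $\epsilon<1/6$, and consider the instances of Theorem 4 with $L=7\sqrt n$, $\beta=1$, and $D\le2\sqrt n$. Suppose a randomized algorithm makes at most $k$ offers, all admissible, and on each instance ends at an $\epsilon$-weakly Pareto optimal state with probability at least $1/2$. Then*
$$k\ge\max\left\{\frac12\Big\lfloor\frac{n^2}4\Big\rfloor,\ \frac{n-1}2\log_2\frac1{70\epsilon}-1\right\}.$$
*The first bound holds even if both utilities are linear.*

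On this class, Theorems 4 and 5 differ by a factor $O(\log n\,\log(n/\epsilon))$.

**Remark (Bounded Trade Magnitudes).** If offers may not exceed magnitude $d$, traverse $[0,t^*]$ in Stage 2.1 with at most $\lceil D/d\rceil$ consecutive offers, and bisect the first rejected step. The offers in Stages 1 and 2.2 can be shortened at will. The proof of Theorem 4 is unchanged, and the count grows by at most $MD/d$.

## IV. Conclusion

We determined how many rejections are needed to certify near-optimality in two-agent trading, and how accurate a certificate with offers of fixed magnitude can be. We also determined the length of the whole negotiation up to logarithmic factors. Closing that logarithmic gap remains open. Our bounds count offers rather than computation, and ST-CP as stated uses exact centroids and determinant maximizers. It also relies on exact responses to small offers, so noisy responses and indivisible resources require further work.

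## Appendix

We first treat offers of fixed magnitude, then the exact certificate length, and finally the whole negotiation. By (1), if $\|v\|=1$ and the offer $dv$ is rejected, then
$$\langle q,v\rangle<\beta d/2. \tag{4}$$

### A. Proofs for Theorem 1 and Corollary 1.1

**Lemma 1.** *Let $f^B$ be $\beta$-smooth, and suppose $\|v\|\le\Lambda\max_{u\in U}\langle v,u\rangle$ for all $v\perp p$. If the offers (2) are rejected, then some $\lambda\ge0$ satisfies*
$$\|q+\lambda p\|\le\sqrt{1+\Lambda^2}\;\frac{\beta d/2+\lambda\|p\|\sin\phi}{\cos\phi}.$$

*Proof.* Take $\lambda=\max\{0,-\langle q,\hat p\rangle\}/\|p\|$, and let $E$ be the fraction on the right. The component of $q+\lambda p$ along $\hat p$ is $\max\{\langle q,\hat p\rangle,0\}$. By (4), it is at most $\beta d/2\le E$. For $u\in U$, (4) gives
$$\langle q,u\rangle\cos\phi<\beta d/2-\langle q,\hat p\rangle\sin\phi\le E\cos\phi .$$
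The component of $q+\lambda p$ orthogonal to $p$ therefore has norm at most $\Lambda E$. ∎

*Proof of Theorem 1.* The standard list has $\Lambda=\sqrt{n-1}$. By Lemma 1, the vector $\nabla f^B(S_B)=-q$ lies within distance $\sqrt n\beta d/2$ of the ray through $p$. If $q=0$, the second alternative holds. If $q\ne0$ and the angle is at least $\theta$, this distance is at least $\|q\|\sin\theta$, which again gives the second alternative. ∎

*Proof of Corollary 1.1.* We prove the statement for any $U$ as in Lemma 1, with
$$\epsilon=\sqrt{2(1+\Lambda^2)}\,\beta d\delta. \tag{5}$$
If $\|p\|\le\sqrt2\beta d$, concavity bounds the gain of $A$ by $\|p\|\delta\le\epsilon$.

Otherwise, $\cos\phi\ge1/\sqrt2$. Every offer $T$ in (2) has $\langle p,T\rangle\ge\beta d^2$, so it is profitable by (1). If all are rejected, Lemma 1 gives $\|q+\lambda p\|\delta\le(1+\lambda)\epsilon$. Let $\Delta_A,\Delta_B$ be the gains from any feasible trade $T$. By concavity,
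$$(1+\lambda)\min\{\Delta_A,\Delta_B\}\le\lambda\Delta_A+\Delta_B\le\langle q+\lambda p,T\rangle\le(1+\lambda)\epsilon .$$
Taking $\Lambda=\sqrt{n-1}$ gives the corollary. ∎

### B. Proof of Theorem 2

*Step 1: Upper bound.* For $k<3n$, use Corollary 1.1. Otherwise, let $m=\lfloor\log_3(k/n)\rfloor$, so that $1\le m\le n$ when $c_1\le1$. Split $p^\perp$ into $\lceil(n-1)/m\rceil$ orthogonal subspaces of dimension at most $m$.

In each subspace, take a maximal set of unit vectors with pairwise distances at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so the set has at most $3^m$ elements. By maximality, every unit vector of the subspace has inner product at least $1/2$ with one of them.

Let $U$ be the union of these sets. Then $|U|+1\le3^m(n-1)+1\le k$, and Lemma 1 applies with $\Lambda=2\sqrt{\lceil(n-1)/m\rceil}$. Since $1+\Lambda^2\le9n/m$ and $m\ge\frac12\log_3(k/n)$, the claim follows from (5).

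*Step 2: A direction missed by all offers.* Now $\delta=r\sqrt n$. Put
$$\chi=4\sqrt{\ln\frac{16k}{n-1}},\qquad \alpha=(1+\chi)\sqrt{2/n},\qquad \gamma=\frac{\beta d}{3\alpha}.$$
Since $k\ge2n$, we have $\alpha=\Theta(\sqrt{\ln(k/n)/n})$ with absolute constants. In particular, $\alpha\le1/2$ if $c_1$ is small enough. Let $f^A$ be linear with gradient $\gamma\sqrt n\,e_1$.

Given offers $T_1,\dots,T_k$, apply partial coloring to their last $n-1$ coordinates, and prepend a coordinate equal to $1$. This gives $y\in[-1,1]^n$ with $y_1=1$, $\|y\|^2\ge n/2$, and $|\langle y,T_j\rangle|\le(1+\chi)\|T_j\|$. The unit vector $v=y/\|y\|$ thus satisfies $|\langle v,T_j\rangle|\le\alpha\|T_j\|$.

*Step 3: The responding agent.* Define
$$b(x+T)=\gamma\langle v,T\rangle-\frac\beta2\big(\|T\|^2-\langle v,T\rangle^2\big).$$
This function is concave and $\beta$-smooth, with $b(x)=0$. Every offer is rejected, because $\|T_j\|\ge d$ gives
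$$b(x+T_j)\le\tfrac13\beta d\|T_j\|-\tfrac38\beta\|T_j\|^2<0 .$$
However, the feasible trade $ry$ gives $A$ the gain $\gamma\delta$ and gives $B$ the gain $\gamma r\|y\|\ge\gamma\delta/\sqrt2$. Both exceed $c_1\epsilon_k$ if $c_1$ is small enough. ∎

### C. Proof of the Exact Number of Rejections

Let $\mathcal C\ne\mathbb R^n$ be a polyhedral cone with nonempty interior. Let $W=\mathcal C\cap(-\mathcal C)$ have dimension $\ell$, and let $r_1,\dots,r_R$ generate the distinct extreme rays of $\mathcal C\cap W^\perp$. Then $R\ge1$ and $\mathcal C=W+\operatorname{cone}\{r_1,\dots,r_R\}$.

**Lemma 2.**

1. *Every compact $Q\subset\operatorname{int}\mathcal C$ lies in a cone generated by at most $\ell+R$ vectors of $\operatorname{int}\mathcal C$.*
2. *Some compact $Q\subset\operatorname{int}\mathcal C$ lies in no cone generated by fewer than $\ell+R$ vectors of $\mathcal C$.*

*Proof of part 1.* By covering $Q$ with small cubes, choose a finite set $F\subset\operatorname{int}\mathcal C$ whose convex hull contains $Q$ in its interior. Let $w_0,\dots,w_\ell$ be the vertices of a simplex in $W$ with $0$ in its relative interior, taking $w_0=0$ if $\ell=0$. Consider the $\ell+R$ vectors
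$$r_1+tw_0,\ \dots,\ r_1+tw_\ell,\quad r_2,\dots,r_R .$$
Subtracting a small multiple of $r_1$ from a point of $F$ leaves it in $\mathcal C$. Each point of $F$ therefore has the form $w+\sum_i\lambda_ir_i$ with $w\in W$, all $\lambda_i\ge0$, and $\lambda_1>0$. For large $t$, the vector $w/(t\lambda_1)$ lies in the simplex. Hence, for one sufficiently large $t$, the displayed vectors generate every point of $F$.

Fix $v_0\in\operatorname{int}\mathcal C$ and add $\eta v_0$ to each generator, where $\eta>0$. The new generators are interior. With the same coefficients, they generate points within $O(\eta)$ of the points of $F$. For small $\eta$, the convex hull of these points still contains $Q$.

*Proof of part 2.* Choose a linear functional $\psi$ that vanishes on $W$ and is positive on every $r_i$, and rescale the $r_i$ so that $\psi(r_i)=1$. They are then the vertices of the polytope $P=\{y\in\mathcal C\cap W^\perp:\psi(y)=1\}$.

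For each $i$, choose a linear functional $\psi_i$ that vanishes on $W$ and at $r_i$, and is positive on $P\setminus\{r_i\}$. Scale these functionals up until the sets $\{y\in P:\psi_i(y)\le1\}$ are pairwise disjoint. Pick $y_i$ in the relative interior of $P$ with $\psi_i(y_i)\le1/2$, and put
$$Q=\{y_i+w:\ 1\le i\le R,\ w\in W,\ \|w\|\le1\}\subset\operatorname{int}\mathcal C .$$

Suppose $Q\subset\operatorname{cone}V$ for a finite $V\subset\mathcal C$. Rescale so that $\psi(v)\in\{0,1\}$ for all $v\in V$. The classes
$$V_i=\{v\in V:\psi(v)=1,\ \psi_i(v)\le1\},\qquad 1\le i\le R,$$
are disjoint. Let $V_0$ contain the remaining vectors.

Consider any representation $y_i+w=\sum_v\lambda_vv$ with $w\in W$ and $\lambda_v\ge0$. Applying $\psi$ shows that the vectors with $\psi(v)=1$ have total weight $1$. Applying $\psi_i$, which is nonnegative on $\mathcal C$, shows that those among them outside $V_i$ have total weight at most $1/2$. Thus
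$$\sum_{v\in V_i}\lambda_v\ \ge\ \frac12\ \ge\ \sum_{j\notin\{0,i\}}\ \sum_{v\in V_j}\lambda_v. \tag{6}$$
In particular, each of $V_1,\dots,V_R$ is nonempty, so $|V|\ge R$.

Assume $|V|<\ell+R$. Require of $\xi\in W$ that $\langle\xi,\cdot\rangle$ vanish on $V_0$ and be constant on each $V_i$. These are
$$|V_0|+\sum_{i=1}^R(|V_i|-1)=|V|-R<\ell$$
homogeneous linear equations, so they have a unit solution $\xi$. Let $\omega_i$ be the constant value on $V_i$. Choose $i$ maximizing $|\omega_i|$, and change the sign of $\xi$ if needed so that $\omega_i\ge0$. Applying (6) to $y_i-\xi\in Q$ gives
$$-1=\langle\xi,y_i-\xi\rangle=\sum_{j=1}^R\omega_j\sum_{v\in V_j}\lambda_v\ \ge\ \frac{\omega_i}2-\frac{\omega_i}2=0,$$
a contradiction. ∎

*Proof of Theorem 3.* If there is no numeraire and $I_+=\emptyset$, then $\langle p,T\rangle\le0$ for all feasible $T$. By concavity, $A$ cannot gain, so the empty list is a certificate. In the other cases, let
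$$\mathcal C=\{T:\langle p,T\rangle\ge0,\ \langle\bar e_i,T\rangle\ge0\text{ for all unshared }i\}.$$
This cone contains every admissible offer. Its interior, where all the inequalities are strict, is nonempty. By differentiability, if $Q\subset\operatorname{int}\mathcal C$ is compact and $s>0$ is small enough, every trade in $sQ$ is profitable and leads to an interior state.

*Step 1: $\ell+R=N$.* If there is a numeraire, the normals of the defining inequalities are linearly independent. The cone is then linearly isomorphic to $\mathbb R^\ell\times\mathbb R_{\ge0}^{n-\ell}$, so $\ell+R=n$.

If there is no numeraire, $W$ is spanned by the shared coordinates, and $\mathcal C\cap W^\perp$ is an orthant cut by one halfspace. Its extreme rays are of two kinds. The first are the $n-\ell-|I_-|$ edges of the orthant that lie in the halfspace. The second are the rays in which the bounding hyperplane crosses a two-dimensional face. These are generated by
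$$\bar e_i/|p_i|+\bar e_j/|p_j|,\qquad (i,j)\in I_+\times I_- .$$
Thus $\ell+R=n-|I_-|+|I_+||I_-|=N$.

*Step 2: Sufficiency.* Choose $v_0\in\operatorname{int}\mathcal C$ with $\|v_0\|=\epsilon/(2L)$, and let $Q=\{T+v_0:T\in\mathcal C\text{ feasible}\}$. By Lemma 2, $Q$ lies in the cone of unit vectors $v_1,\dots,v_N\in\operatorname{int}\mathcal C$. Taking inner products with $p$ shows that the coefficients of any point of $Q$ sum to at most
$$\Lambda=\max_{y\in Q}\langle p,y\rangle\Big/\min_{1\le j\le N}\langle p,v_j\rangle .$$
Offer $dv_1,\dots,dv_N$, where $d\le\epsilon/(\Lambda\beta)$ is small enough that all offers are profitable and lead to interior states. If all are rejected, concavity and (4) give, for every feasible $T\in\mathcal C$,
$$b(x+T)-b(x)\le\langle q,T+v_0\rangle+L\|v_0\|\le\Lambda\beta d/2+\epsilon/2\le\epsilon .$$
Every feasible $T\notin\mathcal C$ harms $A$. The list is therefore an $\epsilon$-certificate.

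*Step 3: Necessity.* Take $Q$ from part 2 of Lemma 2. Choose $\rho>0$ such that its closed $\rho$-neighborhood $Q'$ lies in $\operatorname{int}\mathcal C$. Choose $s>0$ such that all trades in $sQ'$ are profitable, and set
$$\epsilon_0=\min\Big\{Ls\rho/4,\ \min_{T\in sQ'}\big(a(x+T)-a(x)\big)\Big\}>0 .$$
Let $V$ be any list of fewer than $N$ admissible offers. Some $y\in Q$ lies outside the closed cone $\operatorname{cone}V$. Separation gives a unit vector $g$ with $\langle g,y\rangle>0$ and $\langle g,v\rangle\le0$ for all $v\in V$. Define
$$b(x+T)=\frac L2\langle g,T\rangle-\eta\|T\|^2,\qquad\eta=\min\Big\{\frac\beta2,\frac L{4D},\frac{Ls\rho}{4D^2}\Big\}.$$
This utility is concave, $\beta$-smooth, and $L$-Lipschitz, and it rejects every offer in $V$. The trade $s(y+\rho g)\in sQ'$ gives $A$ at least $\epsilon_0$. It gives $B$ at least $Ls\rho/2-\eta D^2\ge\epsilon_0$. Hence $V$ is not an $\epsilon$-certificate for any $\epsilon<\epsilon_0$. ∎

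### D. Proof of Finite Negotiation

The next lemma implements the sign, tournament, and bisection scheme of [8] with profitable offers. It allows for the state changes caused by acceptances. We assume the hypotheses of Theorem 4.

**Lemma 3.** *Let the current state $z$ be interior, with $\nabla a(z)\ne0$. Let $u_1,\dots,u_n$ be a basis, $\gamma_i=\langle\nabla b(z),u_i\rangle$, $\sigma>0$, and $\tau\in(0,1)$. Using at most $n(2+\lceil\log_2(1/\tau)\rceil)$ profitable offers, all leading to interior states, $A$ can compute $\hat\gamma$ with $\|\hat\gamma\|_\infty=1$ and the following property. If $\|\gamma\|_\infty\ge\sigma$, then $\|\hat\gamma-\gamma/\mu\|_\infty\le\tau$ for some $\mu>0$.*

*Proof.* Put $\zeta=\tau\sigma/(8n)$ and $H=2\max_i\|u_i\|$. Choose an open ball $Z\subset\operatorname{int}X$ centered at $z$, of radius at most $\zeta/(2\beta H)$, on which $\nabla a\ne0$. The state will stay in $Z$.

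*Step 1: A sign test with one offer.* Let the state be $z'\in Z$, and let $\|u\|\le H$. Choose $u'$ with $\|u'-u\|\le\zeta/(2L)$ and $\langle\nabla a(z'),u'\rangle\ne0$. Offer $su'$, where $s$ has the sign of this inner product and $|s|$ is small enough that the offer is profitable and $z'+su'\in Z$.

By the mean value theorem, the gain of $B$ is $s\langle\nabla b(\xi),u'\rangle$ for some $\xi\in Z$. Moreover,
$$|\langle\nabla b(\xi),u'\rangle-\langle\nabla b(z),u\rangle|\le L\|u'-u\|+\beta\|\xi-z\|H\le\zeta .$$
The response thus establishes either $\langle\nabla b(z),u\rangle\ge-\zeta$ or $\langle\nabla b(z),u\rangle\le\zeta$. We call these outcomes positive and negative, respectively.

*Step 2: Finding a large coordinate.* Test each $u_i$, and reverse its sign if the outcome is negative. Afterwards, $\gamma_i\ge-\zeta$ for all $i$.

Start with $j=1$. For $i=2,\dots,n$, test $u_i-u_j$, and set $j=i$ if the outcome is positive. Each test loses at most $\zeta$, so the final index satisfies $\mu:=\gamma_j\ge\max_i\gamma_i-n\zeta$. If $\|\gamma\|_\infty\ge\sigma$, then $\mu\ge\sigma/2$, and every ratio $\gamma_i/\mu$ lies in $[-\tau/4,1+\tau/4]$.

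*Step 3: Estimating the ratios.* For each $i\ne j$, bisect $[0,1]$ a total of $\lceil\log_2(1/\tau)\rceil$ times. At midpoint $t$, test $u_i-tu_j$. Keep the upper half if the outcome is positive, and the lower half otherwise. If $\|\gamma\|_\infty\ge\sigma$, then $\zeta/\mu\le\tau/4$, so $\gamma_i/\mu$ stays within $\tau/4$ of the retained interval. The final midpoint $\hat\gamma_i$ is then within $\tau$ of $\gamma_i/\mu$. Set $\hat\gamma_j=1$ and undo the sign reversals. ∎

*Proof of Theorem 4.* A stop in Stage 1 is correct by Theorem 3. A stop with $\nabla a(z)=0$ is correct because $z$ then maximizes $a$.

*Step 1: The offers are profitable.* Stage 2 starts at an interior state. The cut (3) retains a neighborhood of $c$, so $K$ always has nonempty interior and its centroid is interior to $X$. Together with Lemma 3, this keeps all states interior.

By concavity and the choice of $t^*$, the function $t\mapsto a(x_t)$ has positive derivative on $[0,t^*)$. Every offer of Stage 2.1 increases $t$ within $[0,t^*]$, so it is profitable. After a bisection, $z=x_l$ with $l<t^*$. Hence $\nabla a(z)\ne0$, and Lemma 3 applies.

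*Step 2: The outcome of Stage 2.1.* Without a rejection, $z=x_{t^*}$. Either $z=c$, or the derivative of $a(x_t)$ at $t^*$ is nonpositive. In both cases,
$$\langle\nabla a(z),c-z\rangle\le0. \tag{7}$$
With a rejection, the bisection keeps the state at $x_l$ and maintains $b(x_r)<b(x_l)$. At its end, $r-l\le2^{-J}$, and (1) gives
$$0>b(x_r)-b(z)\ge(r-l)\langle\nabla b(z),c-x\rangle-\beta(r-l)^2D^2/2 .$$
Since $c-z=(1-l)(c-x)$, it follows that
$$\langle\nabla b(z),c-z\rangle\le\beta D^22^{-J-1}\le\epsilon/4. \tag{8}$$

*Step 3: Each cut reduces the volume.* Every cut has $h\ne0$. Let $y_0\in K$ attain $w$, and let $K^-=\{y\in K:\langle h,y-c\rangle\le0\}$. The set
$$\tfrac1{2n}y_0+\big(1-\tfrac1{2n}\big)K^-$$
lies in $K$, and its points satisfy $\langle h,y-c\rangle\le-w/(2n)$. Up to a null set, (3) removes it. By Grünbaum's inequality and $(1-\frac1{2n})^n\ge\frac12$, its volume is at least $\operatorname{vol}(K)/(2e)$. Since $1-\frac1{2e}\le e^{-1/6}$, after $M$ rounds we have
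$$\operatorname{vol}K<\Big(\frac\epsilon{2LD}\Big)^n\operatorname{vol}X. \tag{9}$$

*Step 4: Remaining gains survive every cut.* Suppose that all $M$ rounds are completed and that some $y^*\in X$ gives both agents more than $\epsilon$ over the final state. Let
$$Y=y^*+\frac\epsilon{2LD}(X-y^*)\subseteq X .$$
Both utilities are $L$-Lipschitz and never decrease during trading. Each $y\in Y$ therefore gives both agents more than $\epsilon/2$ over every visited state $z$. By concavity,
$$\langle\nabla a(z),y-z\rangle>\epsilon/2,\qquad\langle\nabla b(z),y-z\rangle>\epsilon/2. \tag{10}$$

We show by induction that $Y\subseteq K$ throughout. Fix $y\in Y$ and a round that starts with $y\in K$. If Stage 2.1 has no rejection, (7) and (10) give $\langle h,y-c\rangle>0$, so $y$ is retained.

Otherwise, write $y-c=\sum_i\lambda_iu_i$ and $\gamma_i=\langle\nabla b(z),u_i\rangle$. Cramer's rule and the maximality of the determinant give $|\lambda_i|\le1$. By (8) and (10),
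$$\sum_i\lambda_i\gamma_i=\langle\nabla b(z),y-c\rangle>\epsilon/4 .$$
In particular, $\|\gamma\|_\infty\ge\epsilon/(4n)=\sigma$. Lemma 3 then yields
$$\langle h,y-c\rangle=\sum_i\lambda_i\hat\gamma_i\ge\frac1\mu\sum_i\lambda_i\gamma_i-n\tau>-\frac1{2n^2}.$$
Some index $j$ has $|\langle h,u_j\rangle|=1$. By the Minkowski–Radon inclusion, both $u_j$ and $-u_j/n$ lie in $K-c$, so $w\ge1/n$. Hence $y$ satisfies (3), which completes the induction.

Since $\operatorname{vol}Y=(\epsilon/(2LD))^n\operatorname{vol}X$, the inclusion $Y\subseteq K$ contradicts (9). The final state is therefore $\epsilon$-weakly Pareto optimal.

*Step 5: Counting offers.* The total is at most
$$\lfloor(n+1)^2/4\rfloor+M\big(1+J+n(2+\lceil\log_2(2n^3)\rceil)\big),$$
which has the stated order. ∎

### E. Proof of the Lower Bound for Negotiation

For each bound, we draw $f^B$ at random and bound the success probability of every deterministic algorithm. Averaging over the algorithm's random seed extends the bound to randomized algorithms.

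*Step 1: The quadratic bound.* Partition the categories into sets $I_+$ and $I_-$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. There is one unit of each category. Agent $B$ initially owns those in $I_+$, and agent $A$ owns those in $I_-$. Agent $A$ values every unit at $1$.

Draw a type $(i,j)\in I_+\times I_-$ uniformly. Agent $B$ values category $i$ at $4$ per unit and the rest of $I_+$ at $7$. It values category $j$ at $5$ and the rest of $I_-$ at $2$. Exchanging one unit of $i$ for $5/6$ of a unit of $j$ gives each agent $1/6$. The initial state is therefore not $\epsilon$-weakly Pareto optimal.

An admissible offer at this state requests amounts $s_{i'}\ge0$ for $i'\in I_+$ and gives amounts $t_{j'}\ge0$ for $j'\in I_-$. Their totals satisfy $\bar s\ge\bar t$ and $\bar s>0$. Type $(i,j)$ accepts only if
$$3s_i+3t_j\ge7\bar s-2\bar t\ge5\bar s .$$
Since $s_i,t_j\le\bar s$, this forces $s_i\ge2\bar s/3$ and $t_j\ge2\bar s/3$. These inequalities hold for at most one pair $(i,j)$.

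Consequently, at most $k$ types accept any offer on the list that the algorithm follows under repeated rejection. For every other type, trading ends at the initial state. The success probability is at most $k/\lfloor n^2/4\rfloor$.

*Step 2: The logarithmic bound.* Let each agent start with one unit of every category. Write the displacement from the initial state as $(t,z)\in[-1,1]\times[-1,1]^{m}$, where $m=n-1$. Draw $y$ uniformly from $[-1/2,1/2]^m$, and set
$$a(t,z)=t,\qquad b(t,z)=-t-\|z-y\|^2/n .$$
These utilities are concave, $1$-smooth, and $2$-Lipschitz.

Let $\Delta=\|z-y\|^2/n$ at the final state. Neither utility decreases during trading, so $t\ge0$ and $t+\Delta\le1/4$. The move to $(t+\Delta/2,y)$ is feasible and gives each agent $\Delta/2$. Success therefore requires $\|z-y\|^2\le2n\epsilon\le4m\epsilon$.

A ball of radius $\rho$ in $\mathbb R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. A deterministic algorithm has at most $2^k$ possible final states. Its success probability is thus at most
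$$2^k(8\pi e\,\epsilon)^{m/2}\le2^k(70\epsilon)^{m/2}.$$
Requiring the success probability in each step to be at least $1/2$ gives the two bounds. ∎
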